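# Optimal Robustness for Streaming Models with a Scattered Window

Claude

*Autonomous unpublished manuscript*

## Abstract

Robustness certificates that do not degrade with the length of a data stream are known for models that use a bounded number of inputs per prediction. We determine what this restriction costs. If the stream and its labels come from a stationary hidden Markov model, it costs essentially nothing, provided that the inputs need not be adjacent. For every source with $n$ hidden states and all $\epsilon\ge0$ and $\eta>0$, there is a model that reads $\exp(\mathrm{poly}(\log n,1/\eta))$ past items per step and has the following guarantee. Against every adversary with average budget $\epsilon$, it achieves, up to $\eta$, the best performance that a model with unlimited memory can guarantee at budget $\epsilon+\eta$. The number of items read is independent of the stream length, the alphabet and the task. No mixing or observability is assumed. We also show that the statement fails for sliding windows, that it fails without the extra budget $\eta$, and that $\exp(\Omega(\log n/\log\log n))$ items are necessary.

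## 1. Introduction

A streaming model makes a prediction at every step from the inputs it has seen so far. Kumar, Sadasivan and Feizi (2023) studied such models against an adversary whose perturbations have average size at most $\epsilon$. They showed that randomized smoothing limits the loss in average performance to $w\psi(\epsilon)$ when the model uses a sliding window of size $w$. Here $\psi$ depends on the smoothing noise. This bound is independent of the stream length, whereas the corresponding certificates for models that use the entire history deteriorate as the stream grows (Kumar, Levine and Feizi, 2022; Wu et al., 2022).

Their result compares a window model under attack with the same model on clean data. It does not compare it with other models. A model with a long memory could collect evidence for a long time, be much more accurate, and keep that advantage under attack. We therefore ask:

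> Can a model that reads a bounded number of inputs be as robust as the best model that reads all of them?

Some assumption on the data is needed (Theorem 6.3). We assume only that the stream and its labels are emitted by a stationary Markov chain with $n$ hidden states, the classical model for speech and activity recognition.

**Technical Challenges:** On clean data the answer is no. With five hidden states, accurate prediction can require arbitrarily many inputs. A positive answer must therefore use the adversary, and show that it can destroy whatever a short summary of the past misses. But the adversary has unlimited memory too, so the attacked stream is not a hidden Markov process. Moreover, the source can have about $n$ widely separated time scales. Recursing through them one by one would cost exponentially many reads.

**Our Contributions:** We say that a model has a *scattered window* of size $k$ if each prediction reads at most $k$ items and each item is read by at most $k$ predictions in expectation. The positions are chosen at random, independently of the data. Let $V(\epsilon)$ be the best average performance that any model can guarantee at budget $\epsilon$. Let $V_k(\epsilon)$ be the best that a scattered window of size $k$ can guarantee. Our main result (Theorem 5.7) is

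$$V_k(\epsilon)\ \ge\ V(\epsilon+\eta)-\eta\qquad\text{for}\qquad k=\exp\!\big(O(\eta^{-40}\ln^7(n/\eta))\big).\tag{1}$$

The constant is absolute. The chain may be reducible, periodic or arbitrarily slow.

Taking $\epsilon=0$ shows that long memory is inherently fragile: **whatever a model gains by reading more than $k$ items, an adversary with budget $\eta$ can take away, up to $\eta$.** If the budget is positive and imposed in expectation, we obtain near-optimality at the same budget.

Section 6 shows that the window must be scattered and that the slack in the budget is necessary. It also shows that the optimal $\ln k$ is $(\ln n)^{\Theta(1)}$ for each fixed $\eta\le0.01$.

For the proof, we fix an attack and compute short summaries of the attacked stream. We then build a second attack, of nearly the same cost, under which the entire past tells a model nothing beyond these summaries. The minimax theorem turns this into a single model that works against all attacks. An entropy argument treats all time scales simultaneously, so that the summaries need only polylogarithmic nesting depth.

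## 2. Related Work

We use the average-budget threat model of Kumar, Sadasivan and Feizi (2023), in which each item is perturbed once. Their certificate builds on randomized smoothing (Cohen, Rosenfeld and Kolter, 2019).

The closest result on short memory is by Sharan, Kakade, Liang and Valiant (2018). For every $n$-state hidden Markov model, they show that a window of size $O(\eta^{-2}\log n)$ predicts the next *observation* of a clean stream nearly optimally on average. Their argument uses the fact that the predicted quantity is later revealed, and the conclusion is false for hidden labels. For hidden states, quantitative bounds come from filter stability under mixing assumptions (Kara and Yüksel, 2022) or observability assumptions (Golowich, Moitra and Rohatgi, 2022). Chen, Koehler, Moitra and Yau (2022) give efficient robust filters for observable linear systems in which the corrupted times are random. To our knowledge, no earlier result bounds the number of inputs needed for minimax filtering in terms of the number of states alone.

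Blanc and Valiant (2024) show that subsampling neutralizes an adaptive adversary on independent samples. Our replacement of one attack by a more structured one is related in spirit. So are the constant-query testers for regular languages (Alon, Krivelevich, Newman and Szegedy, 2001) and bounded-width branching programs (Newman, 2002).

Several of our tools have known antecedents. The martingale argument in Lemma 4.1 is in the tradition of Blackwell (1945), and hierarchies of time scales are familiar from metastability. Our summaries resemble the iterated conditional laws of Hoover and Keisler (1984). We control a form of directed information (Massey, 1990) by an entropy decrement, as in correlation rounding (Raghavendra and Tan, 2012). Lemma 5.4 is a weak form of the Hellinger chain inequality of Jayram (2009). Theorem 6.3 iterates the secret sharing scheme of Shamir (1979).

## 3. Preliminaries and Notation

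**Streaming ML Setting:** Let $S_0,S_1,\dots$ be a stationary Markov chain on $n$ states, with transition matrix $P$ and marginal law $\pi$. Given the chain, the pairs $O_i=(X_i,Y_i)$ are independent, and each is drawn from a law that depends only on $S_i$. Here $X_i\in\mathcal X$ is the input item and $Y_i\in\mathcal Y$ is the ground truth, which the model never sees. The stream has length $t$. A prediction $u\in\mathcal U$ earns $f(u,Y_i)\in[0,1]$. The sets $\mathcal X,\mathcal Y,\mathcal U$ are finite and of any size.

**Threat Model:** Let $d:\mathcal X^2\to[0,1]$ satisfy $d(x,x)=0$. An *attack* $A$ is any joint law of the source $O=(O_1,\dots,O_t)$ and a perturbed stream $X'\in\mathcal X^t$. In particular, the adversary may know all labels and all future items. Its cost is

$$C=\frac1t\sum_{i=1}^t d(X_i,X_i').$$

Let $\mathcal A_\epsilon$ be the set of attacks with $C\le\epsilon$ almost surely, and $\bar{\mathcal A}_\epsilon$ the set with $\mathbb EC\le\epsilon$.

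A *model* $\mu$ makes a possibly random prediction $\mu_i(X'_1,\dots,X'_i)$ at step $i$. It may depend on the source, $f$, $d$, $t$ and $\epsilon$. Define

$$Z(\mu,A)=\frac1t\sum_{i=1}^t\mathbb E f\big(\mu_i(X'_{\le i}),Y_i\big),\qquad V(\epsilon)=\max_\mu\min_{A\in\mathcal A_\epsilon}Z(\mu,A).$$

**Robustness Procedure:** A model in the class $\mathcal M_k$ uses fresh coins at step $i$ to draw a set $W_i\subseteq\{1,\dots,i\}$ and a rule $\mathcal X^{W_i}\to\mathcal U$. It then applies the rule to $X'_{W_i}$. We require

$$|W_i|\le k\ \text{ for all }i,\qquad \sum_i\Pr(j\in W_i)\le k\ \text{ for all }j.\tag{2}$$

A sliding window of size $k$ is a special case. Let $V_k$ be $V$ with the maximum restricted to $\mathcal M_k$. Define $\bar V$ and $\bar V_k$ in the same way using $\bar{\mathcal A}_\epsilon$.

Guarantees for $\mathcal M_k$ also hold against an adversary that observes past predictions and coins. Such an adversary induces a joint law of $(O,X')$, and the coins of step $i$ remain independent of $(O,X'_{\le i})$.

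Entropies are in nats, and all constants in $O(\cdot)$ are absolute. We write $\mathrm{Hel}(\mathsf P,\mathsf Q)=\|\sqrt{\mathsf P}-\sqrt{\mathsf Q}\|_2$. This metric does not increase when a function is applied to both laws, and

$$\mathsf{TV}\le\mathrm{Hel},\qquad \mathrm{Hel}^2\le2\,\mathsf{TV},\qquad \mathrm{Hel}^2\le\mathrm{KL}.$$

## 4. Time Scales of the Source

In this section, we approximate the source by a process generated from the top of a tree downward. Fix an attack $A$ and an accuracy $\delta\in(0,1/2]$. Put

$$R=\lceil\delta^{-2}\rceil,\quad N=n^2(R+1),\quad \lambda=\ln N,\quad J=\lceil\lambda^3\delta^{-9}\rceil,$$

$$q=(NJ)^8,\quad \Lambda=q^{R+8},\quad K=\Lambda^{J+1},\quad k=2(2nK)^{J+1}.$$

Then

$$\ln k=O(J^2R\ln q)=O\big(\delta^{-20}\ln^7(n/\delta)\big).\tag{3}$$

We assume $t>k$ until Lemma 5.6. The tree will have at most $n$ internal levels below its root. We can afford an error of $q^{-1/4}$ at every level, but larger errors will have to telescope.

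**Classes of states.** Let $\rho_T(s,s')=\mathsf{TV}(P^T(s,\cdot),P^T(s',\cdot))$, which is nonincreasing in $T$. Join two states if $\rho_T\le1/q$, and let $\Pi_T(s)$ be the connected component of $s$. Each class has $\rho_T$-diameter at most $n/q$. The partitions coarsen as $T$ grows, so $h(T)=H(\Pi_T(S_0))$ is nonincreasing and lies in $[0,\ln n]$.

If $h$ is nearly constant over a range of scales, then the class of the state evolves almost deterministically there.

**Lemma 4.1.** *If $1\le T\le M$, $T^+\ge q^4M$ and $0\le u\le M$, then*

$$H(\Pi_T(S_u)\mid\Pi_T(S_0))=H(\Pi_T(S_0)\mid\Pi_T(S_u))\le h(T)-h(T^+)+q^{-1/4}.$$

Appendix A contains the proof.

**Choice of scales.** Consider the steps from $\Lambda^j$ to $\Lambda^{j+1}$, for $j\ge0$ with $\Lambda^{j+1}\le t$. There are more than $J$ of them. Choose a residue class modulo $J$ on whose steps $h$ drops by at most $(\ln n)/J$ in total. Call a step *quiet* if it lies in this residue class or leaves the partition unchanged. At most $n-1$ steps are not quiet, and no $J$ of those are consecutive.

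The quiet steps thus form $D$ maximal runs, with $1\le D\le n$. Number them from the largest scale to the smallest. Run $\ell$ leads from $T_\ell$ to $T_\ell^+\ge\Lambda T_\ell$, and

$$t<\Lambda^JT_1^+,\qquad T_{\ell+1}^+<T_\ell\le\Lambda^{J-1}T_{\ell+1}^+,\qquad T_D\le\Lambda^{J-1}.$$

With $\xi_\ell=h(T_\ell)-h(T_\ell^+)+q^{-1/4}$, we have

$$\sum_{\ell=1}^D\xi_\ell\le\frac{\ln n+1}{J}\le\frac\lambda J.\tag{4}$$

**The tree.** Let $t'\le t$ be the largest multiple of $T_1^+/q^4$, so that $t-t'\le t/q^4$. We write $\langle\cdot\rangle$ for the average over positions $i\le t'$.

The root, or level-0 block, is the interval $(0,t']$. For $\ell=1,\dots,D$, cut

- each level-$(\ell-1)$ block into level-$\ell$ *pieces* of length $M_\ell$;
- each piece into $q$ equal *epochs*;
- each epoch into level-$\ell$ *blocks* of length $qT_\ell$.

Single positions are the blocks of level $D+1$. The children of a block are the next-level blocks inside it, ordered by time.

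We take $M_\ell=T_\ell^+/q^4$ for $\ell\ge2$. The length $M_1$ is adapted to the attack. Let $c_i=d(X_i,X_i')$, and let $c_i^{(j)}$ be the average cost on the grid interval of length $T_1^+/q^{4+j}$ that contains $i$. Successive differences of these averages are orthogonal, so $\sum_{j<R}\langle(c_i^{(j+1)}-c_i^{(j)})^2\rangle\le1$. Choose $0\le j<R$ for which the summand has expectation at most $1/R$, and set $M_1=T_1^+/q^{4+j}$. The average costs of the level-1 epoch and piece containing $i$ then satisfy

$$\big\langle\mathbb E|c_i^{\rm epoch}-c_i^{\rm piece}|\big\rangle\le\delta.\tag{5}$$

All lengths below the root are powers of $q$, so the cuts are exact. Every epoch contains at least $q^3$ blocks of its level. Every block of level less than $D$ contains at most $K$ epochs of the next level. Every level-$D$ block has length at most $K$.

**The tree source.** Give the root an entry state drawn from $\pi$. For $\ell=1,\dots,D$, process each level-$(\ell-1)$ block independently as follows.

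1. Run an auxiliary copy $S$ of the chain through the block, starting from the entry state at its left endpoint.
2. Give each level-$\ell$ piece $(a,a+M_\ell]$ the *label* $\theta=\Pi_{T_\ell}(S_a)$.
3. Give each child $B=(b,b+qT_\ell]$ in this piece the label $\theta(B)=\theta$. Draw its entry state independently from the stationary chain's law of $S_{b-a}$ given $\Pi_{T_\ell}(S_0)=\theta$.

In each level-$D$ block, run the chain from its entry state and emit $\tilde O_i=(\tilde X_i,\tilde Y_i)$. This is the label of position $i$.

Let $\Theta(B)$ be the vector of labels of the children of $B$. Given all labels down to level $\ell$, the vectors $\Theta(B)$ of the level-$\ell$ blocks are independent. Each has a law $\nu_B(\cdot\mid\theta(B))$ that depends only on the block and its own label. When a position $i$ is understood, $\theta_\ell$ denotes the label of its level-$\ell$ ancestor.

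**Lemma 4.2.** *(a) For every position and $1\le\ell<D$,*

$$H(\theta_\ell\mid\theta_{\ell+1})\le\xi_\ell,\qquad H(\theta_{\ell+1}\mid\theta_\ell)\le h(T_{\ell+1})-h(T_\ell)+\xi_\ell.$$

*(b) The tree source can be coupled with the true source so that $\langle\Pr(\tilde O_i\ne O_i)\rangle\le2\lambda/J$.*

*Proof.* By induction, every entry state has law $\pi$. Hence $(\theta_\ell,\theta_{\ell+1})$ has the law of $(\Pi_{T_\ell}(S_0),\Pi_{T_{\ell+1}}(S_u))$ for some $0\le u\le M_\ell$. Since $\Pi_{T_{\ell+1}}$ refines $\Pi_{T_\ell}$, Lemma 4.1 gives the first bound in (a). The second follows because $H(\theta_\ell)=h(T_\ell)$.

For (b), let hybrid $\ell$ follow the construction down to the entry states of level $\ell$, and then run the true chain independently in each block. Hybrid 0 is the true chain and hybrid $D$ is the tree source. We couple hybrids $\ell-1$ and $\ell$ inside each level-$(\ell-1)$ block. The chain $S$ of the former, which is stationary in that block, serves as the auxiliary chain of the latter.

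Write $T=T_\ell$ and $M=M_\ell$. Given the states at the endpoints of all pieces, the pieces are independent. Consider a piece $(a,a+M]$ with label $\theta$ and children $(b_j,b_j+qT]$ for $j=1,\dots,m$, where $m\ge q$. Put $U_j=(S_{b_j+T},\dots,S_{b_j+qT})$. For $j=1,\dots,m$ in turn, draw $(U_j,\hat U_j)$ from a maximal coupling of

$$\mathrm{Law}(U_j\mid S_a,S_{a+M},U_{<j})\quad\text{and}\quad\mathrm{Law}(U_j\mid\theta).$$

Given the endpoints, the $\hat U_j$ are independent and have the laws required by hybrid $\ell$. Fill in the remaining coordinates of both processes from their conditional laws. These make up at most a $1/q$ fraction of the positions.

We bound the probability that $U_j\ne\hat U_j$ in two steps. First, $\sum_jI(U_j;S_{a+M}\mid S_a,U_{<j})\le\ln n$. By Pinsker's inequality, removing $S_{a+M}$ from the conditioning costs at most $\sqrt{(\ln n)/(2q)}$ in expected total variation, on average over $j$.

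Second, $\mathrm{Law}(U_j\mid S_a,U_{<j})=\mathrm{Law}(U_j\mid S_{b_j})$ by the Markov property. Let $S'$ be a conditionally independent copy of $S_{b_j}$ given $\theta$. The expected distance from this law to $\mathrm{Law}(U_j\mid\theta)$ is at most

$$\mathbb E\rho_T(S_{b_j},S')\le\frac nq+\Pr\big(\Pi_T(S_{b_j})\ne\Pi_T(S')\big)\le\frac nq+\xi_\ell.$$

The last step uses $1-\sum_zp_z^2\le H(p)$ and Lemma 4.1.

The expected fraction of disagreements at level $\ell$ is therefore at most $\xi_\ell+(n+1)/q+\sqrt{(\ln n)/(2q)}\le2\xi_\ell$. Compose the couplings, apply (4), and use the same emission wherever the states agree. ∎

## 5. Robustness Certificate

Join the attack and the coupling of Lemma 4.2 along $O$. This puts $O$, $X'$ and all labels on one probability space, which we call the *real* process.

The *tag* $\kappa(B)$ of a non-root block records two values for the level-1 piece that contains it: the label, and the average cost rounded down to a multiple of $1/R$. Tags will let us enforce the budget on every stream rather than only in expectation. Put $\sigma(B)=(\kappa(B),\theta(B))$, and let $\sigma$ be constant at the root. At levels up to $D$, $\sigma(B)$ takes at most $N$ values.

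### 5.1 Summarizing the past

A *message system* assigns to each epoch a *symbol*, which is a function of $X'$ taking at most $(q+1)^{N^2}$ values. The symbols determine a message $G(B)$ for each block.

- The root's message is empty.
- For a block $B$ of level $1\le\ell\le D$, the message is the parent's message followed by the symbols of those level-$\ell$ epochs in the parent that lie entirely before $B$.
- For a position $i$, the message $G(i)$ is the parent's message followed by the items $X'_j$ in the parent with $j\le i$.

The messages of the parent and of all earlier siblings of $B$ are thus prefixes of $G(B)$. We write $\sigma_\ell$ and $G_\ell$ for the variables of a position's level-$\ell$ ancestor.

Because symbols are short, a message says little about labels further down the tree.

**Lemma 5.1.** *For every message system and $1\le\ell\le D$, the average of $I(\Theta(B);\kappa(B),G(B)\mid\theta(B))$ over level-$\ell$ blocks is at most $1/q$.*

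*Proof.* Let $E$ be the number of level-$\ell$ epochs. Let $\Gamma$ list all tags and all symbols of levels at most $\ell$. Then

$$H(\Gamma)\le E\big(\lambda+nN^2\ln(q+1)\big)\le Eq^2.$$

Let $\boldsymbol\theta$ list all level-$\ell$ labels. Since $\Theta(B)$ is independent of $\boldsymbol\theta$ given $\theta(B)$, the term for $B$ is at most $I(\Theta(B);\Gamma\mid\boldsymbol\theta)$. The $\Theta(B)$ are independent given $\boldsymbol\theta$, so these quantities sum to at most $H(\Gamma)$. There are at least $Eq^3$ blocks. ∎

We also need a message to add little to its parent's message about the parent's label. Define the *leak* of a message system as

$$\Delta=\sum_{\ell=1}^D\big\langle I(\sigma_\ell;G_{\ell+1}\mid G_\ell)\big\rangle.$$

The next lemma is the main step. Each round of its construction passes what a typical position has learned to all levels at once. The total leak is then paid for by the decrease of a single entropy. The number of rounds therefore does not depend on $D$.

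**Lemma 5.2.** *There is a distribution over message systems, each with $\Delta\le6\lambda/J$, in which $G(i)$ is a function of $X'_{W_i}$ for sets $W_i\subseteq\{1,\dots,i\}$ satisfying (2).*

*Proof.* We construct systems $G^0,\dots,G^J$. All symbols of $G^0$ are constant. Given $G^r$, sample a uniform position $i(e)$ in every epoch $e$, independently of everything else. All probabilities and entropies below are computed with the sampled positions held fixed.

For an epoch $e$ of level $\ell$, form the table

$$p(z\mid z')=\Pr\big(\sigma_\ell=z\mid\sigma_{\ell-1}=z',\,G^r(i(e))\big).$$

Fill undefined rows with arbitrary distributions. The symbol of $e$ in $G^{r+1}$ is the whole table $m_e=(\lceil qp(z\mid z')\rceil)_{z,z'}$. It is a function of $G^r(i(e))$. Normalizing its rows gives probabilities that are at least $p(z\mid z')/(1+N/q)$. Since entropy is at most cross-entropy,

$$H(\sigma_\ell\mid\sigma_{\ell-1},m_e)\le H\big(\sigma_\ell\mid\sigma_{\ell-1},G^r(i(e))\big)+N/q.$$

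The pair $(\sigma_{\ell-1},\sigma_\ell)$ is the same throughout a level-$\ell$ piece. Outside the first of the piece's $q$ epochs, $G_\ell^{r+1}$ contains the symbol of the preceding epoch. In the first epoch, we bound the entropy by $\lambda$. Writing $\mathbf E$ for expectation over the sampled positions, we get

$$\mathbf E\big\langle H(\sigma_\ell\mid\sigma_{\ell-1},G^{r+1}_\ell)\big\rangle\le\mathbf E\big\langle H(\sigma_\ell\mid\sigma_{\ell-1},G^r_{D+1})\big\rangle+\frac{\lambda+N}q.\tag{6}$$

In any message system, $G_{\ell+1}$ determines $G_\ell$, and $\sigma_0$ is constant. Therefore

$$\begin{aligned}\sum_{\ell=1}^DI(\sigma_\ell;G_{\ell+1}\mid G_\ell)&=\sum_{\ell=1}^D\big[H(\sigma_\ell\mid G_\ell)-H(\sigma_{\ell-1}\mid G_\ell)\big]-H(\sigma_D\mid G_{D+1})\\&\le\sum_{\ell=1}^DH(\sigma_\ell\mid\sigma_{\ell-1},G_\ell)-H(\sigma_D\mid G_{D+1}).\end{aligned}\tag{7}$$

For any random variable $F$, Lemma 4.2(a) and (4) give

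$$\sum_{\ell=1}^DH(\sigma_\ell\mid\sigma_{\ell-1},F)=H(\sigma_D\mid F)+\sum_{\ell=1}^DH(\sigma_{\ell-1}\mid\sigma_\ell,F)\le H(\sigma_D\mid F)+\frac\lambda J.\tag{8}$$

Let $\Psi_r=\mathbf E\langle H(\sigma_D\mid G^r_{D+1})\rangle\in[0,\lambda]$, and let $\Delta_r$ be the leak of $G^r$. Apply (7) to $G^{r+1}$, then (6), then (8) with $F=G^r_{D+1}$. Since $D(\lambda+N)/q\le\lambda/J$,

$$\mathbf E\Delta_{r+1}\le\Psi_r-\Psi_{r+1}+2\lambda/J.$$

Summing over the rounds shows that some $1\le r\le J$ has $\mathbf E\Delta_r\le3\lambda/J$. For this $r$, the event $\Delta_r\le6\lambda/J$ has probability at least $1/2$. Our distribution is that of $G^r$ conditioned on this event.

It remains to count reads. The message $G^{r+1}(i)$ uses at most $K$ items directly, and at most $nK$ messages $G^r(i(e))$ with $i(e)<i$. By induction, $G^r(i)$ depends on a set $W_i^r\subseteq\{1,\dots,i\}$ of size at most $(2nK)^{r+1}$.

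Fix an item $j$, and let $\varphi_r$ count the positions $i$ with $j\in W_i^r$. A position in an epoch $e$ is sampled with probability $1/|e|$, and the resulting symbol is used by at most $K|e|$ positions. Hence $\varphi_0\le K$ and $\mathbf E\varphi_{r+1}\le K+nK\,\mathbf E\varphi_r$. This gives $\mathbf E\varphi_r\le(2nK)^{r+1}\le k/2$. Conditioning at most doubles this expectation. ∎

### 5.2 Simulating the attack

A small leak does not by itself limit a model with unlimited memory, which could add up small leaks from very many blocks. We need a new attack that does not leak at all. The following lemma makes this adjustment at one node, while keeping the law of the labels exact. Its error is especially small when the children's labels are predictable, which will let us sum over all levels.

**Lemma 5.3.** *Let $\mathsf P$ be a joint law of $\Theta=(\theta^1,\dots,\theta^m)$ and $\mathbf G=(G^1,\dots,G^m)$. Let $\nu$ and $\gamma$ be laws for $\Theta$ and $\mathbf G$. Suppose that, under both $\mathsf P$ and $\gamma$, each $G^j$ is the same fixed function of $G^{j+1}$. For $\beta\in(0,1)$, put $j^*=\lceil(1-\beta)m\rceil$ and*

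$$p_j=1-\max_z\nu(\theta^j=z),\qquad u=\mathrm{Hel}^2(\mathsf P_\Theta,\nu)+\frac1{\beta m}\sum_j\mathrm{Hel}^2(\mathsf P_{G^j},\gamma_{G^j}).$$

*Then some coupling $\mathsf Q$ of $\nu$ and $\gamma$ satisfies*

$$\frac1m\sum_j\mathrm{Hel}^2(\mathsf P_{\theta^j,G^j},\mathsf Q_{\theta^j,G^j})=O\Bigg(u+\sqrt{\frac um\sum_jp_j}+\frac1m\sum_{j>j^*}p_j\Bigg).$$

**Lemma 5.4.** *Let $\mathsf P,\mathsf Q$ be laws of a finite sequence. Let $\mathsf P_\ell,\mathsf Q_\ell$ be the conditional laws of its $\ell$th term given the earlier terms, and let $\mathcal E=\mathbb E_{\mathsf P}\sum_\ell\mathrm{Hel}^2(\mathsf P_\ell,\mathsf Q_\ell)$. Then $\mathsf{TV}(\mathsf P,\mathsf Q)\le3\mathcal E^{1/3}$.*

These lemmas are proved in Appendices B and C.

Fix a message system from Lemma 5.2. We define a *simulated* process, whose variables carry hats. At level 1, all $\hat\sigma(B)$ and $\hat G(B)$ equal their real counterparts. Below level 1, we use fresh randomness at every block.

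Suppose that a block $B$ of level $1\le\ell\le D$ has received the values $(\kappa,\theta)$ and $g$. Apply Lemma 5.3 with $\beta=J^{-1/3}$ and the following laws:

- $\mathsf P$ is the real law of the children's labels and messages, given $\sigma(B)=(\kappa,\theta)$ and $G(B)=g$.
- $\nu$ is $\nu_B(\cdot\mid\theta)$.
- $\gamma$ is the real law of the children's messages, given only $G(B)=g$.

Draw the children's labels and messages from $\mathsf Q$, and let them inherit the tag. By induction, $\theta$ and $g$ each have positive real probability, so $\nu$ and $\gamma$ are defined. If the event defining $\mathsf P$ has probability zero, use $\mathsf Q=\nu\otimes\gamma$.

Let $\hat O_i=(\hat X_i,\hat Y_i)$ be the simulated label of position $i$, and let $\hat X_i'$ be the last entry of $\hat G(i)$.

**Lemma 5.5.** *(a) $\hat O$ has the same law as $\tilde O$.*

*(b) Given $\hat G(i)$, the pair $\hat O_i$ is independent of $\hat X'_{\le i}$.*

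*(c) Let $\tau_i$ be the total variation distance between the laws of $(\hat\sigma(i),\hat G(i))$ and $(\sigma(i),G(i))$. Then $\langle\tau_i\rangle=O(\delta)$.*

*Proof.* (a) The level-1 labels have the correct joint law. Given everything generated down to any level, the next label vectors are independent with the laws $\nu_B$.

(b) Condition on the tags, labels and messages of all children of all proper ancestors of $i$. This fixes $\hat O_i$ and $\hat G(i)$. Every $j<i$ lies in an earlier sibling $B'$ of $i$ or of one of its ancestors, and $\hat G(B')$ is a prefix of $\hat G(i)$. The messages below these siblings are generated independently from the laws $\gamma$, which do not depend on labels or tags. The conditional law of $(\hat G(j))_{j\le i}$ therefore depends only on $\hat G(i)$.

(c) Let $u_\ell$ be the expectation of $u$ from Lemma 5.3 under the real law of $(\sigma(B),G(B))$, averaged over level-$\ell$ blocks. Using $\mathrm{Hel}^2\le\mathrm{KL}$ and Lemma 5.1,

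$$u_\ell\le\frac1q+\frac1\beta\big\langle I(\sigma_\ell;G_{\ell+1}\mid G_\ell)\big\rangle,\qquad\text{so}\qquad\sum_\ell u_\ell=O(\lambda J^{-2/3}).$$

Put $b_\ell=h(T_{\ell+1})-h(T_\ell)+\xi_\ell$ for $\ell<D$, and $b_D=1$. By Lemma 4.2(a) and $1-\max_zp_z\le H(p)$, we have $\mathbb Ep_j\le b_\ell$ for every child of a level-$\ell$ block. These bounds telescope to $\sum_\ell b_\ell=O(\lambda)$.

For each position $i$, the sequence $(\hat\sigma_\ell,\hat G_\ell)_{\ell=1}^{D+1}$ is a Markov chain. Compare it with the Markov chain that has the same initial law and uses the real one-step conditional laws. That chain has the real marginal at every level. Let $\mathcal E_i$ be the quantity in Lemma 5.4, with the latter chain as $\mathsf P$. Lemma 5.3 and the Cauchy–Schwarz inequality give

$$\langle\mathcal E_i\rangle=O\Big(\sum_\ell\big(u_\ell+\sqrt{u_\ell b_\ell}+\beta b_\ell\big)\Big)=O(\lambda J^{-1/3})=O(\delta^3).$$

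By Lemma 5.4 and Jensen's inequality, $\langle\tau_i\rangle\le3\langle\mathcal E_i\rangle^{1/3}=O(\delta)$. ∎

We now turn the simulation into an attack on the true source and check its cost.

**Lemma 5.6.** *For every $t$ and every attack $A$, there are a model $\mu^*\in\mathcal M_k$ and an attack $\hat A$ such that*

$$Z(\mu,\hat A)\le Z(\mu^*,A)+O(\delta)\quad\text{for every model }\mu.$$

*Moreover, the costs of the two attacks can be coupled so that $\mathbb E|\hat C-C|=O(\delta)$.*

*Proof.* If $t\le k$, take $\hat A=A$ and let $\mu^*$ be a best response to $A$. Otherwise, first fix a message system from Lemma 5.2.

By Lemmas 5.5(a) and 4.2(b), we can attach to $\hat O$ a sample $O^*$ of the true source with $\langle\Pr(O_i^*\ne\hat O_i)\rangle=O(\delta)$. The attack $\hat A$ on $O^*$ shows $\hat X_i'$ for $i\le t'$, and the clean item afterward. Positions after $t'$ change costs and performances by $O(q^{-4})$.

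*Performance.* Let $\phi$ range over rules that map a message to a prediction. For every model $\mu$, Lemma 5.5 gives

$$\begin{aligned}\mathbb Ef(\mu_i(\hat X'_{\le i}),\hat Y_i)&\le\max_\phi\mathbb Ef(\phi(\hat G(i)),\hat Y_i)\\&\le\max_\phi\mathbb Ef(\phi(G(i)),Y_i)+\tau_i+\Pr(\tilde O_i\ne O_i).\end{aligned}$$

Let $\mu_i^*$ apply the last maximizer to $G(i)$. After $t'$, it reads nothing and predicts arbitrarily. Averaging over $i$ and replacing $\hat Y_i$ by $Y_i^*$ proves the performance bound.

*Cost.* Put $\hat c_i=d(\hat X_i,\hat X_i')$. Let $F_i$ consist of the tag of $i$ and its level-1 message. This variable is the same in both processes, is the same throughout a level-1 epoch, and is a function of $(\sigma(i),G(i))$.

Given the real process, the simulated subtrees of the level-1 blocks are independent. There are at least $q^3$ of them, and the law of each depends only on its $F_i$. A variance bound gives

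$$\mathbb E\big|\langle\hat c_i\rangle-\langle\mathbb E[\hat c_i\mid F_i]\rangle\big|\le q^{-3/2}.$$

The laws of $(F_i,\hat c_i)$ and $(F_i,d(\tilde X_i,X_i'))$ are within $\tau_i$ in total variation. Hence

$$\mathbb E\big|\mathbb E[\hat c_i\mid F_i]-\mathbb E[c_i\mid F_i]\big|\le2\tau_i+\Pr(\tilde O_i\ne O_i).$$

Finally, $\langle\mathbb E[c_i\mid F_i]-c_i\rangle=\langle\mathbb E[c_i^{\rm epoch}\mid F_i]-c_i^{\rm epoch}\rangle$. The tag determines $c_i^{\rm piece}$ to within $1/R$. So (5) gives

$$\mathbb E\big|\langle\mathbb E[c_i\mid F_i]\rangle-\langle c_i\rangle\big|\le2(\delta+1/R).$$

Adding these three bounds and replacing $\hat X_i$ by $X_i^*$ proves the cost bound.

Both conclusions survive averaging over the message system. The attack draws a system once, and $\mu^*$ draws a fresh one at each step. Lemma 5.2 then gives $\mu^*\in\mathcal M_k$. ∎

### 5.3 The guarantee

The model $\mu^*$ depends on the attack. The minimax theorem removes this dependence.

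**Theorem 5.7.** *For every $n$ and $\eta\in(0,1/2]$, there is $k=\exp(O(\eta^{-40}\ln^7(n/\eta)))$ with the following property. For every stationary $n$-state source, all $f$, $d$ and $t$, and every $\epsilon\ge0$,*

$$V_k(\epsilon)\ge V(\epsilon+\eta)-\eta,\qquad\bar V_k(\epsilon)\ge\bar V(\epsilon+\eta)-\eta.$$

*If $\epsilon>0$, then also $\bar V_k(\epsilon)\ge\bar V(\epsilon)-\eta-\eta/\epsilon$.*

*Proof.* Take $\delta=c\eta^2$ for a small absolute constant $c$. The bound on $k$ follows from (3).

Let $A\in\mathcal A_\epsilon$, and take $\mu^*$ and $\hat A$ from Lemma 5.6. Markov's inequality gives $\Pr(\hat C>\epsilon+\eta)=O(\delta/\eta)$. Modify $\hat A$ to show the clean stream on this event. The modified attack lies in $\mathcal A_{\epsilon+\eta}$, and every model's performance changes by $O(\delta/\eta)$. Thus

$$V(\epsilon+\eta)\le Z(\mu^*,A)+O(\delta/\eta)\le\max_{\mu\in\mathcal M_k}Z(\mu,A)+\eta.$$

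The set $\mathcal A_\epsilon$ is a polytope of joint laws. A model in $\mathcal M_k$ is a list of distributions over finitely many sets and rules, subject to the linear constraints (2). So $\mathcal M_k$ is also a polytope, and $Z$ is affine in each argument. By the minimax theorem,

$$V_k(\epsilon)=\min_{A\in\mathcal A_\epsilon}\max_{\mu\in\mathcal M_k}Z(\mu,A)\ge V(\epsilon+\eta)-\eta.$$

If $A\in\bar{\mathcal A}_\epsilon$, then $\hat A\in\bar{\mathcal A}_{\epsilon+\eta}$ without modification, and the same argument applies.

For the last claim, take an attack in $\bar{\mathcal A}_{\epsilon+\eta}$. Use it with probability $\epsilon/(\epsilon+\eta)$, and otherwise leave the stream clean. The resulting attack lies in $\bar{\mathcal A}_\epsilon$, and performances change by at most $\eta/\epsilon$. Hence $\bar V(\epsilon+\eta)\ge\bar V(\epsilon)-\eta/\epsilon$. ∎

## 6. Lower Bounds

In this section, $f$ is classification accuracy and $d(x,x')=\mathbf 1\{x\ne x'\}$. We first show that no bound on the size of a *sliding* window can replace (1).

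**Theorem 6.1.** *For every $w$, there is a four-state source such that, for large $t$, $V_4(0.01)\ge0.92$, while every model with a sliding window of size $w$ has clean accuracy at most $0.76$.*

*Proof.* The state consists of a fair bit $Y$ that never changes, and a switch that flips with probability $p=0.04/w$ at each step. The item is $Y$ when the switch is on, and blank otherwise. A sliding window is entirely blank with probability at least $(1-wp)/2$, independently of $Y$. This gives an error of at least $0.24$.

Now read the positions $i,i-T,i-2T,i-3T$. Output a non-blank item if there is one, and guess otherwise. As $T\to\infty$ and $t/T\to\infty$, the clean accuracy tends to $31/32$. Each corrupted item affects at most four predictions, so an attack costs at most $0.04$ in accuracy. ∎

Next, we show that Theorem 5.7 has no counterpart without an adversary.

**Theorem 6.2.** *For every $k$, there is a five-state source such that, for large $t$, $V(0)\ge0.99$ and $V_k(0)\le0.51$.*

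*Proof.* The items are independent. Each is a reset with probability $p$, and otherwise a fair bit. Let $Y_i$ be the parity of the bits since the last reset. The pair $(X_i,Y_i)$ is a five-state chain. A model with full memory is correct from the first reset onward, so $V(0)\ge1-1/(pt)$.

For $i>k$, a model in $\mathcal M_k$ misses one of the last $k+1$ items. If none of these items is a reset, flipping the missed bit preserves probability and flips $Y_i$. Thus $V_k(0)\le1/2+(k+1)p+k/t$. Take $p$ small, and then $t$ large. ∎

Finally, the number of reads cannot be polylogarithmic in $n$, in contrast to the clean prediction problem of Sharan et al. (2018).

**Theorem 6.3.** *For infinitely many $n$, there is an $n$-state source such that, for large $t$, $V(0.01)\ge0.95$, while $V_k(0)\le1/4$ unless $k\ge\exp(\Omega(\ln n/\ln\ln n))$.*

*Proof.* Fix $m\ge2$ and a prime $p\in[4m,8m]$. The depth-0 encoding of $a\in\mathbb F_p$ is $a$. For a depth-$j$ encoding, draw a uniform offset $r\in\mathbb F_p$ and concatenate independent depth-$(j-1)$ encodings of $az+r$, for $z\in\mathbb F_p$.

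Let $Y\in\mathbb F_p$ be uniform and constant in time. The stream concatenates independent depth-$m$ encodings of $Y$, starting at a uniform phase. Each item also displays the phase. The hidden state consists of $Y$, the phase and the $m$ offsets currently in use. This is a stationary source with $n=p^{2m+1}$ states.

Fewer than $2^j$ coordinates of a depth-$j$ encoding reveal nothing about the encoded value. Indeed, at most one sub-encoding contains $2^{j-1}$ or more of them. By induction, the coordinates in the other sub-encodings have laws that do not depend on their values. The one remaining value is uniform for every $a$. Hence $V_k(0)\le1/p\le1/4$ whenever $k<2^m$, and $2^m=\exp(\Omega(\ln n/\ln\ln n))$.

Two lines with different slopes agree at one point. So encodings of different values differ in at least a $(1-1/p)^m\ge3/4$ fraction of their coordinates. A window of $3p^m$ items contains two complete encodings, and windows with different phases differ everywhere. Two clean windows with different $Y$ therefore differ in at least half of their items.

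Decoding to the nearest clean window succeeds unless at least a quarter of the window is corrupted. At budget $\epsilon$, this happens at no more than $4\epsilon t$ steps. Thus $V(\epsilon)\ge1-4\epsilon-3p^m/t$. ∎

## 7. Conclusion

Bounding the number of inputs per prediction was introduced as a way to make streaming models certifiable. We have shown that, on every stationary finite-state source, it also suffices for nearly optimal robustness. The inputs must be spread over the time scales of the source. Their number is at most quasi-polynomial in the number of states, however long those time scales and the stream may be.

The result is information-theoretic. It bounds expected performance under a known stationary source with a bounded cost function, and it does not give an efficient way to find the model. We have not optimized the exponents, and our $k$ is far from practical. It remains open whether polynomially many reads suffice for fixed $\eta$.

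## A. Proof of Lemma 4.1

The two conditional entropies are equal by stationarity. To bound them, we guess $\Pi_{T^+}(S_0)$ from $\Pi_T(S_u)$.

Put $u'=u+T\le2M$ and $g(v)=\mathbb E\|P^v(S_0,\cdot)\|_2^2\in[0,1]$. Since $P^{v+u'}(S_0,\cdot)=\mathbb E[P^v(S_{u'},\cdot)\mid S_0]$, stationarity gives

$$\mathbb E\|P^v(S_{u'},\cdot)-P^{v+u'}(S_0,\cdot)\|_2^2=g(v)-g(v+u').$$

Sum this over $v=ju'$ for $0\le j<\lfloor q^4/2\rfloor$. For one such $v$, the right side is at most $4/q^4$, and $v+u'\le T^+$. The two rows then have expected total variation distance at most $\sqrt n/q^2$.

Let $S_0'$ be a conditionally independent copy of $S_0$ given $S_{u'}$. By the triangle inequality,

$$\mathbb E\rho_{T^+}(S_0,S_0')\le\mathbb E\rho_{v+u'}(S_0,S_0')\le2\sqrt n/q^2.$$

By Markov's inequality, $\Pi_{T^+}(S_0')\ne\Pi_{T^+}(S_0)$ has probability at most $2\sqrt n/q$. So $\Pi_{T^+}(S_0)$ can be guessed from $S_{u'}$ with this error.

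Given only $\Pi_T(S_u)$, take a fixed representative $s$ of the class, and use a sample from $P^T(s,\cdot)$ in place of $S_{u'}$. This adds at most $n/q$ to the error. The total error is some $e\le3n/q$, and Fano's inequality gives

$$H(\Pi_{T^+}(S_0)\mid\Pi_T(S_u))\le2\sqrt e+e\ln n\le q^{-1/4}.$$

Adding $H(\Pi_T(S_0)\mid\Pi_{T^+}(S_0))=h(T)-h(T^+)$ proves the lemma. ∎

## B. Proof of Lemma 5.3

Write $a=\mathrm{Hel}^2(\mathsf P_\Theta,\nu)$ and $e_j=\mathrm{Hel}^2(\mathsf P_{G^j},\gamma_{G^j})$. The $e_j$ are nondecreasing, and more than $\beta m$ indices are at least $j^*$. Hence $a+e_{j^*}\le u$. Let $z_j$ be a most likely value of $\theta^j$ under $\nu$.

Draw $\mathbf G\sim\gamma$. Then draw $\Theta'$ from $\mathsf P(\cdot\mid G^{j^*})$, chosen arbitrarily where it is undefined. The law of $(\Theta',G^{j^*})$ is at squared Hellinger distance $e_{j^*}$ from its counterpart under $\mathsf P$. So the law $\nu'$ of $\Theta'$ satisfies $\mathrm{Hel}^2(\nu,\nu')\le2u$. Draw $\Theta\sim\nu$ from $\Theta'$ by a maximal coupling, and let $\mathsf Q$ be the law of $(\Theta,\mathbf G)$.

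*Indices $j\le j^*$.* On the event $\Theta\ne\Theta'$, the two vectors have subprobability laws $(\nu-\nu')_+$ and $(\nu'-\nu)_+$. If their $j$th coordinates differ, then one of those coordinates differs from $z_j$. Using $|x^2-y^2|\le(x-y)^2+2x|x-y|$ for $x,y\ge0$ and the Cauchy–Schwarz inequality,

$$\Pr(\theta^j\ne\theta'^j)\le\sum_{\vartheta:\,\vartheta^j\ne z_j}|\nu(\vartheta)-\nu'(\vartheta)|\le2u+2\sqrt{2up_j}.$$

The pair $(\theta'^j,G^j)$ is a function of $(\Theta',G^{j^*})$. The triangle inequality and $\mathrm{Hel}^2\le2\,\mathsf{TV}$ therefore bound the $j$th term by $O(u+\sqrt{up_j})$.

*Indices $j>j^*$.* Replace $\theta^j$ by the constant $z_j$ under both laws. In total variation, this moves $\mathsf Q_{\theta^j,G^j}$ by at most $p_j$. It moves $\mathsf P_{\theta^j,G^j}$ by at most $\mathsf P(\theta^j\ne z_j)\le(\sqrt{p_j}+\sqrt a)^2$. The resulting laws have squared Hellinger distance $e_j$. So the $j$th term is $O(p_j+a+e_j)$.

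Averaging over $j$ and using the concavity of the square root proves the lemma. ∎

## C. Proof of Lemma 5.4

Fix $a>0$. The quantity $\mathrm{Hel}^2(\mathsf P_\ell,\mathsf Q_\ell)$ is known before the $\ell$th term is drawn. Let $\mathsf Q'$ use $\mathsf Q_\ell$ as long as the running sum of these quantities, including the current one, is at most $a$. Afterward, let it use $\mathsf P_\ell$.

Along every path, $\sum_\ell\mathrm{Hel}^2(\mathsf P_\ell,\mathsf Q'_\ell)\le a$. Summing out the terms from last to first gives

$$\sum_z\sqrt{\mathsf P(z)\mathsf Q'(z)}\ge\min_{\rm paths}\prod_\ell\Big(1-\tfrac12\mathrm{Hel}^2(\mathsf P_\ell,\mathsf Q_\ell')\Big)\ge1-\frac a2.$$

Thus $\mathsf{TV}(\mathsf P,\mathsf Q')\le\sqrt a$.

Let $F$ be the event that the full sum $\sum_\ell\mathrm{Hel}^2(\mathsf P_\ell,\mathsf Q_\ell)$ exceeds $a$. The laws $\mathsf Q$ and $\mathsf Q'$ agree on every path outside $F$, so

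$$\mathsf{TV}(\mathsf Q,\mathsf Q')\le\mathsf Q'(F)\le\mathsf P(F)+\sqrt a\le\mathcal E/a+\sqrt a.$$

Hence $\mathsf{TV}(\mathsf P,\mathsf Q)\le\mathcal E/a+2\sqrt a$. Take $a=\mathcal E^{2/3}$, or let $a\to0$ if $\mathcal E=0$. ∎
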